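# Robust Communication-Free Bearing-Only Circumnavigation of a Maneuvering Target: The Trade-Off Between Noise Gain and Orbit Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planar team of single-integrator agents must circle a target with prescribed radius and spacing, knowing only a bound $V$ on the target's speed. The agents measure noisy bearings in unaligned frames and do not communicate. We require exact convergence without noise and input-to-state stability against small noise. If the noise-free orbit rate may deviate from its nominal value by $\Delta$, we prove that the best achievable noise gain has order $V/\Delta$ as $\Delta\to0$, for every formation except two antipodal agents. For regular polygons with an even number $n\ge4$ of agents, it is asymptotic to $2V/\Delta$. The lower bound allows arbitrary memory, speeds, clocks and sensing graphs. The upper bound comes from a time-invariant relay law with two scalar states in the whole team. This law converges without collisions from near the desired shape, at any scale in a known range. A timed start-up extends it to any compact set of distinct initial positions. At $\Delta=0$, arbitrarily small noise can cause an error of fixed size, whereas one radio link gives a finite gain.

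## I. INTRODUCTION

In bearing-only target localization and circumnavigation (BoTLC), agents must orbit an uncooperative target whose range they cannot measure. Bearings can be sensed passively, so a team that also avoids radio emits nothing. It is natural to ask what such a team loses by staying silent.

For a stationary target, it appears to lose little. Sui and Deghat [1] observed that an agent on the orbit can read its angular separation from a neighbor off the angle between two of its own bearings. They built a communication-free law on this fact and left moving targets open. Later communication-free designs add collision avoidance and finite-time or fixed-time convergence [2], [3].

For a target with unknown bounded velocity, the usual guarantee is convergence to a neighborhood of the orbit, both for one agent [4] and for communicating teams [5], [6]. Exact convergence has been obtained when the target's velocity is constant [7] or known to one agent [6]. In bearing-only formation tracking, leaders with time-varying velocity have been handled without communication [8], but there the leaders determine the size of the formation. A single target does not. Size can be recovered from persistently exciting bearings [9], and it is known to drift under particular controllers when measurements are inconsistent [10].

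Size is the central difficulty here. An agent that moves along its line of sight, while its bearings remain correct, cannot tell whether it is following the target or taking part in an expansion of the team. We determine the cost of this ambiguity.

*Contributions.* Let $G^*(\Delta)$ be the best noise gain among communication-free protocols that converge exactly without noise and keep the orbit rate within $\Delta$ of a nominal value $\omega$. Let $D$ be the diameter of the desired formation at unit radius. Let $R$ be the radius of the smallest disc containing that formation and the target.

First, for every formation except two antipodal agents, we prove

$$\frac{2V}{R}\le\liminf_{\Delta\to0}\Delta\,G^*(\Delta)\le\limsup_{\Delta\to0}\Delta\,G^*(\Delta)\le\frac{4V}{D}.\tag{1}$$

The two constants agree for even regular polygons and for the example in [1]. They differ by a factor of at most $2/\sqrt3$ whenever the agents surround the target.

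Second, the upper bound is attained by an explicit law. To our knowledge, it is the first communication-free BoTLC law that is both exact for all speed-bounded targets and robust to bearing noise. Near the desired shape it needs no clock, no bearing rate and no knowledge of $n$. Each agent uses at most three bearings, and only two when $n=2$. The agents must be sufficiently faster than the target. Starting far from the desired shape uses a start-up with a common clock and all bearings.

Third, we show that each of three natural design choices prevents an exact protocol from having a finite gain: a prescribed orbit rate; a symmetric protocol at equal spacing; and, for small $\Delta$, directed-ring sensing at equal spacing. At equal spacing, the architecture of [1] makes the last two choices.

Several tools are borrowed. The lower bounds use indistinguishable executions, as in distributed computing [11], [12]. The law uses hierarchical sliding modes [13] and places additional agents by two angles, as in angle rigidity [14]. Its mixture of radial and tangential velocities also appears in the scalar range estimator of [15], [16]. That motion can carry information is an old idea [17], [18].

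Section II states the problem and Section III gives the algorithm. Sections IV and V prove the upper and lower bounds. Section VI evaluates them in examples, and Section VII concludes.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Graph Theory

The agents are numbered $1,\dots,n$, with $n\ge2$, and the target has index $0$. Agent $k$ sees the target and a set $\mathcal N_k$ of other agents. The *directed ring* of [1] has $\mathcal N_k=\{k+1\}$, with agent indices taken cyclically. Unless stated otherwise, the designer may choose any sensing graph.

### B. Useful Lemmas

We identify the plane with $\mathbb C$. For real or complex $z\neq0$, let $\operatorname{Sgn}z=\{z/|z|\}$. Let $\operatorname{Sgn}0$ be $[-1,1]$ or the closed unit disc, respectively.

**Lemma 2.1.** *Let $y$ be absolutely continuous, and suppose $\frac{d}{dt}|y|\le-c<0$ almost everywhere on $\{|y|>a\}$. Then $|y(t)|\le\max\{a,\ |y(s)|-c(t-s)\}$ for $t\ge s$.*

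*Proof.* The function $|y|$ cannot cross the level $a$ upward. So if $|y(t)|>a$, then $|y|>a$ on all of $[s,t]$, and we integrate. ∎

**Lemma 2.2.** *If $r,r'>0$ and $0<\theta'-\theta<2\pi$, then*

$$\arg\big(r'e^{i\theta'}-re^{i\theta}\big)=\frac{\theta+\theta'+\pi}{2}-\arctan\Big(\frac{r'-r}{r'+r}\cot\frac{\theta'-\theta}{2}\Big).$$

*Proof.* After multiplication by $e^{-i(\theta+\theta')/2}$, the difference equals $(r'-r)\cos\frac{\theta'-\theta}2+i(r'+r)\sin\frac{\theta'-\theta}2$. ∎

The case $r=r'$ is the identity behind the separation estimator of [1].

### C. Background and Notations

The agents obey $\dot p_k=u_k$. The target $x=p_0$ follows an arbitrary $V$-Lipschitz path, where $V>0$. For $j\in\mathcal N_k\cup\{0\}$, agent $k$ measures

$$\varphi_{kj}=e^{i\nu_{kj}}\frac{p_j-p_k}{|p_j-p_k|},$$

where the noise $\nu_{kj}(t)$ is measurable. We write $\|\nu\|_{[s,t]}$ for the supremum of all $|\nu_{kj}|$ on $[s,t]$. Each agent expresses its bearings and velocity in a private frame, rotated by an unknown constant angle.

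The task is specified by a radius $d^*>0$, a nominal rate $\omega>0$, and a *pattern* of distinct unit complex numbers $a_1,\dots,a_n$. The pattern is *regular* if $a_k=e^{2\pi ik/n}$. Put $D=\max_{j,k}|a_j-a_k|$, and let $R$ be the radius of the smallest disc containing $0,a_1,\dots,a_n$. Then $D\le2R\le2$.

Let $\theta_k$ be a continuous argument of $p_k-x$. The formation error is

$$E=\min_{\vartheta}\max_k\big|p_k-x-d^*e^{i\vartheta}a_k\big|.$$

It controls the radius and spacing errors. It also controls localization, since the estimate $\hat x_k=p_k+d^*\varphi_{k0}$ satisfies $|\hat x_k-x|\le E+d^*|\nu_{k0}|$.

### D. Problem Statement and Assumptions

**Assumption 2.1 (Pattern).** If $n=2$, then $a_2\ne-a_1$.

**Assumption 2.2 (Initial positions).** The vector $(p_k(0)-x(0))_k$ lies in a known compact set $\mathcal K$ with nonempty interior, on which the $n+1$ points are distinct. The private frames are arbitrary.

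**Assumption 2.3 (No communication).** A *protocol* specifies a sensing graph and, for each agent, a set of admissible histories. A history consists of that agent's measured bearings and own velocity, in its own frame, on a time interval starting at $0$.

This covers feedback with arbitrary memory and time dependence, as well as differential inclusions. A *run* is a collision-free evolution from $\mathcal K$, on a finite or infinite interval, in which every agent's history is admissible.

A protocol is *well posed at level* $\eta_0$ if two conditions hold. A run exists for every initial condition, target path and noise bounded by $\eta_0$. Every such run extends to $[0,\infty)$ under any continuation of the target and the noise within their bounds.

**Problem 2.1 (Exact circumnavigation).** Given $\Delta\ge0$, find a protocol that is well posed at level $0$ and whose noise-free runs satisfy

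$$E(t)\le b(t),\qquad|\theta_k(t)-\theta_k(s)-\omega(t-s)|\le\Delta(t-s)+b(s)\tag{2}$$

for all $k$ and $0\le s\le t$. Here $b$ is a positive function, independent of the run, that decreases to zero. We call such a protocol *$\Delta$-exact*.

**Problem 2.2 (Robustness).** Ensure in addition that, for some $\eta_0>0$ and some such $b$, the protocol is well posed at level $\eta_0$ and every run with noise bounded by $\eta_0$ satisfies

$$E(t)\le b(t-s)+G\,\|\nu\|_{[s,t]},\qquad0\le s\le t.\tag{3}$$

We then say that the protocol has *gain* $G$.

Inequality (3) is an input-to-state stability estimate [19]. We define $G^*(\Delta)$ as the infimum of the gains of all $\Delta$-exact protocols, with $\inf\emptyset=\infty$.

## III. PROPOSED ALGORITHM

In this section and the next, relabel and rotate the pattern so that

$$a_1=-\tfrac D2-ig,\qquad a_2=\tfrac D2-ig,\qquad g=\sqrt{1-D^2/4}.$$

Write $p_2-p_1=Le^{i\chi}$ and call this segment the *baseline*. Its desired length is $L^*=Dd^*$.

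Agent 1 turns the baseline at a rate that depends slightly on its own velocity. Agent 2 computes the turn that its own velocity would produce and compares this with the turn that it sees. A common translation cancels in the comparison, while an expansion does not.

**Measured signals.** Agents 1 and 2 use the unwrapped baseline angles $\chi_1=\arg\varphi_{12}$ and $\chi_2=\arg(-\varphi_{21})$.

Agent 1 also uses the unsigned angle $\psi_1$ between $\varphi_{12}$ and $\varphi_{10}$. If $D=2$, it uses $\varphi_{13}$ in place of $\varphi_{10}$; agent 3 exists by Assumption 2.1. Let $\psi_1^*$ be the value of $\psi_1$ in the pattern. Agent 2 also uses

$$\psi_2=\arg\frac{\varphi_{20}}{a_2\varphi_{21}}.$$

Each agent $k\ge3$ computes $z_k\in\mathbb C$ from the two real linear equations

$$\operatorname{Im}\frac{z_ka_j}{a_j-a_k}=\arg\frac{\varphi_{kj}}{(1-a_j/a_k)\,\varphi_{k0}},\qquad j=1,2.\tag{4}$$

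The arguments in $\psi_2$ and (4) are principal values and vanish in the pattern. System (4) is nonsingular because $1$, $a_k/a_1$ and $a_k/a_2$ are distinct points of a circle and hence not collinear.

**Tracking law.** The velocities are

$$\begin{aligned}
u_1&=A(6s_1+3is_2)\,e^{i\chi_1},&&s_1\in\operatorname{Sgn}(\psi_1^*-\psi_1),\quad s_2\in\operatorname{Sgn}(\chi_1-\zeta_1),\\
u_2&=-A(s_3+is_4)\,a_2e^{i\chi_2},&&s_3\in\operatorname{Sgn}(\zeta_2-\chi_2),\quad s_4\in\operatorname{Sgn}\psi_2,\\
u_k&\in-F\,\varphi_{k0}\operatorname{Sgn}z_k,&&k\ge3.
\end{aligned}\tag{5}$$

The scalar states $\zeta_1,\zeta_2$ start at $\zeta_k(0)=\chi_k(0)$ and obey

$$\dot\zeta_1=\omega_0+\kappa w_1,\qquad(1+\kappa\mu L^*)\,\dot\zeta_2=\omega_0+\kappa w_2,\qquad w_k=\operatorname{Re}\big[(1-i\mu)u_ke^{-i\chi_k}\big].\tag{6}$$

Here $\kappa>0$ is small, $\mu\in(0,1]$, $g_\mu=g-\mu D/2$, and $\omega_0=(1-\kappa g_\mu d^*)\,\omega$.

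Fix a range of scales $0<r_-\le d^*\le r_+$ and set

$$\bar d=5r_+,\qquad Q=V+2\omega\bar d,\qquad A=(1+1/D)\,Q,\qquad F>2\Lambda(V+9A).\tag{7}$$

The constant $\Lambda$ depends only on the pattern and is defined in Section IV. The law is started in

$$\mathcal K_\varepsilon=\Big\{\max_k|p_k-x-re^{i\vartheta}a_k|\le\varepsilon\ \text{ for some }\vartheta\text{ and some }r\in[r_-,r_+]\Big\}.$$

Rotating a private frame adds the same constant to $\chi_k$ and $\zeta_k$ and leaves the physical velocity unchanged. We may therefore analyze the law in one global frame.

**Start-up.** This stage is needed only if $\mathcal K\not\subset\mathcal K_\varepsilon$. It uses all bearings, the number $n$ and a common clock.

Let $[d_0,d_1]$, with $d_0>0$, contain all mutual distances on $\mathcal K$. Take $r_+\ge3d_1$ and put $\delta=\min\{d_0,\ r_+\min_{j\ne k}|a_j-a_k|\}$. During the slot $[(k-1)\tau_0,k\tau_0]$, only agent $k$ moves:

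1. It records its bearings at its position and at two points $\delta/4$ away along its two axes. It then returns and locates every other object by least-squares intersection of the three lines of sight.
2. Using these estimates, agent 1 selects the goal $\hat x+r_+a_1$ in its own frame. Agent $k\ge2$ selects $\hat x+(\hat p_1-\hat x)a_k/a_1$.
3. It travels straight to its goal, detouring along circles of radius $\delta/4$ about the estimated objects.

At time $n\tau_0$, all agents start (5)–(6).

## IV. STABILITY PROOFS

Define $S$, $r$, $\Sigma_1$ and $\Sigma_2$ by

$$S=\chi-\zeta_1,\qquad r+i\Sigma_2=\frac{(p_2-x)e^{-i\zeta_1}}{a_2},\qquad\Sigma_1=L-Dr.$$

Consider an agent $k\ge3$ in an exact copy of the pattern, and displace it by $z(x-p_k)$. The ratio $(p_j-p_k)/(x-p_k)$ becomes $1-(a_j/a_k)/(1-z)$. To first order, its argument changes by $\operatorname{Im}[za_j/(a_j-a_k)]$. Thus the left side of (4) is the linearization of its noise-free right side.

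By the implicit function theorem, whenever $(x,p_1,p_2)$ is close to a similar copy of $(0,a_1,a_2)$, there is a locally unique point $p_k^\circ(x,p_1,p_2)$ at which both noise-free right sides vanish. This function is smooth and commutes with translations, rotations and scalings. Hence

$$|\dot p_k^\circ|\le\Lambda(|\dot x|+|u_1|+|u_2|)$$

for a constant $\Lambda$ depending only on the pattern. Put $e_k=p_k-p_k^\circ$.

Let $\mathcal U$ be the region

$$r_-/2<r<2r_+,\qquad|S|,\ |\Sigma_1|,\ |\Sigma_2|,\ |e_k|<\varepsilon_1.$$

On $\mathcal U$,

$$p_k=x+re^{i\zeta_1}a_k+O\big(|S|+|\Sigma_1|+|\Sigma_2|+\max_j|e_j|\big).\tag{8}$$

Terms involving $e_j$ are absent when $n=2$. For small $\varepsilon_1$, all mutual distances on $\mathcal U$ lie between a positive constant and $\bar d$.

For small noise, the closed loop on $\mathcal U$ is a bounded differential inclusion with nonempty compact convex values. It is measurable in time and upper semicontinuous in the state, so local solutions exist [20, §7]. All statements below hold for every solution.

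Since $|w_1|\le9A$, there is $\kappa_0>0$ such that

$$\omega/2\le\dot\zeta_1\le2\omega\quad\text{and}\quad\kappa|g_\mu|d^*\le1/2\qquad\text{for all }\kappa\le\kappa_0.\tag{9}$$

In this section, constants, including those in $O(\cdot)$, do not depend on $\kappa\le\kappa_0$, on $\mu$, or on the solution.

Finally, define

$$K=\frac1\kappa+\mu L^*,\qquad W=L+\mu LS-K(\zeta_2-\zeta_1),\qquad P=Dr-W.$$

The first lemma shows that the target's velocity drops out of the dynamics of $W$.

**Lemma 4.1.** *On $\mathcal U$, with noise bounded by $\eta\le\varepsilon_1$,*

$$\dot W=-\mu\dot\zeta_1(L-L^*)+O(|S|+\eta),\qquad L=W+P+\Sigma_1.\tag{10}$$

*Proof.* Since $(u_2-u_1)e^{-i\chi}=\dot L+iL\dot\chi$, we have

$$w_2-w_1=\dot L+\mu L\dot\chi+O(\eta).$$

By (6), $K(\dot\zeta_2-\dot\zeta_1)=w_2-w_1-\mu L^*\dot\zeta_1$. Therefore

$$\begin{aligned}\dot W&=\dot L+\mu\dot LS+\mu L(\dot\chi-\dot\zeta_1)-\dot L-\mu L\dot\chi+\mu L^*\dot\zeta_1+O(\eta)\\&=-\mu\dot\zeta_1(L-L^*)+\mu\dot LS+O(\eta).\end{aligned}$$

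The speeds are bounded, so $\dot L=O(1)$. The second identity follows from the definitions. ∎

**Lemma 4.2.** *If $\varepsilon_1$ is small enough, there are $c,M>0$ with the following property. On $\mathcal U$, with noise bounded by $\eta\le\varepsilon_1$, the modulus of each variable below decreases at rate at least $c$ whenever it exceeds the stated threshold:*

$$\begin{array}{c|l}
\text{variable}&\text{threshold}\\\hline
S&\eta\\
e_k&M\eta\\
\Sigma_2&M(|S|+\eta)\\
\Sigma_1&M(|S|+|\Sigma_2|+|e_3|+\eta)\\
P&K(|S|+\eta)+M(|S|+|\Sigma_1|)
\end{array}$$

*Proof.* Write $[B]$ for a term of modulus at most $B$. Differentiating the definitions and using (5), (9) and (10) gives

$$\begin{aligned}
L\dot S&=-3As_2+[\sqrt2A+Q]+O(\eta),\\
\dot r+i\dot\Sigma_2&=-A(s_3+is_4)+[Q]+O(|S|+\eta),\\
\dot\Sigma_1&=-6As_1+[\sqrt2A+2A+2Q]+O(|S|+\eta),\\
\dot P&=-DAs_3+[DQ+2\omega\bar d]+O(|S|+\eta).
\end{aligned}$$

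By (7), each relay coefficient strictly exceeds the bracketed bound in its line. For small $\varepsilon_1$, the remainders use at most half of each margin. So for the four real variables, it suffices to check that the relay has the sign of its variable above the threshold.

*Variable $S$.* We have $\chi_1-\zeta_1=S+\nu_{12}$.

*Variable $\Sigma_2$.* We have $\psi_2=\arg(r+i\Sigma_2)-S+[2\eta]$.

*Variable $P$.* We have

$$K(\zeta_2-\chi_2)=P+\Sigma_1+\mu LS-K(S+\nu_{21}).\tag{11}$$

*Variable $\Sigma_1$.* First suppose that $S$, $\Sigma_2$, $e_3$ and the noise vanish. If $D<2$, then

$$(x-p_1)e^{-i\chi}=L-rD/2+irg,$$

so $\cot\psi_1=(L/r-D/2)/g$.

If $D=2$, the target lies on the baseline. Agent 3 sees the segments $[p_1,x]$ and $[x,p_2]$ under their nominal angles $\xi_1,\xi_2>0$, and $\xi_1+\xi_2=\pi/2$. Comparing the areas of the two triangles gives

$$\frac{L-r}{r}=\frac{|p_3-p_1|\sin\xi_1}{|p_3-p_2|\sin\xi_2}=\frac{\sin\xi_1}{\sin\xi_2}\cot\psi_1.$$

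In both cases $\cot\psi_1$ is an increasing affine function of $L/r$. By smoothness, throughout $\mathcal U$,

$$\cot\psi_1-\cot\psi_1^*=c_1\Sigma_1/r+O(|S|+|\Sigma_2|+|e_3|+\eta)$$

with $c_1>0$. Hence $s_1=\operatorname{sign}\Sigma_1$ above the threshold.

*Variables $e_k$.* The linearization of (4) gives

$$z_k(x-p_k)=e_k+O(\varepsilon_1|e_k|+\eta).$$

For small $\varepsilon_1$, large $M$ and $|e_k|>M\eta$, the angle between $u_k$ and $-e_k$ is therefore at most $\pi/3$. Thus

$$\tfrac d{dt}|e_k|\le-F/2+\Lambda(V+9A)<0.\qquad∎$$

**Lemma 4.3.** *For every $\varepsilon>0$, if $\tau_0$ and the noise bound are small enough, the start-up takes $\mathcal K$ into $\mathcal K_\varepsilon$. Speeds remain bounded, and all mutual distances remain at least $\delta/8$.*

*Proof.* First suppose that the target is at rest and there is no noise. The three viewpoints are not collinear, so their lines of sight to an object are not all parallel. The estimates are then exact.

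Each goal is at distance $r_+$ from the target, at least $2d_1$ from the agents that have not moved, and at least $\delta$ from the other goals. The discs of radius $\delta/4$ are thus disjoint and contain neither endpoint of the path. The path has bounded length and clearance $\delta/4$. The final configuration is a copy of the pattern at scale $r_+$.

In general, the target moves by at most $Vn\tau_0$. By compactness, the least-squares problems are uniformly nonsingular. Induction on $k$ shows that all estimation and placement errors tend to zero, uniformly, as $\tau_0$ and the noise bound tend to zero. ∎

These lemmas yield the positive results.

**Theorem 4.1 (Robust exact tracking).** *Under Assumption 2.1, there are $\varepsilon,M,T_0>0$ such that, for every $\kappa\in(0,\kappa_0]$ and $\mu\in(0,1]$, the following holds for some $\eta_0>0$.*

*For every $V$-Lipschitz target and noise bounded by $\eta_0$, every solution of (5)–(6) from $\mathcal K_\varepsilon$ extends to all time, keeps all mutual distances above a positive constant, and satisfies*

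$$E(t)\le Me^{-\mu\omega(t-s)/2}+\Big(\frac4{\kappa D}+\frac M\mu\Big)\|\nu\|_{[s,t]},\qquad0\le s\le t.\tag{12}$$

*Without noise, the spacing is exact for $t\ge T_0$, and for almost all such $t$,*

$$\dot\theta_k=\omega+\frac{\kappa\operatorname{Re}[(1-i\mu)\,\dot x\,e^{-i\chi}]}{1-\kappa g_\mu d^*}+O(e^{-\mu\omega t/2}).\tag{13}$$

*Proof.* By (9) and (10),

$$\dot W=-\mu\dot\zeta_1(W-L^*+f),\qquad|f|\le|P|+|\Sigma_1|+O\big((|S|+\eta)/\mu\big).$$

Hence, while the solution stays in $\mathcal U$,

$$\big|W(t)-L^*-e^{-\mu(\zeta_1(t)-\zeta_1(s))}(W(s)-L^*)\big|\le\sup_{[s,t]}|f|.\tag{14}$$

*Invariance.* Put $\varepsilon'=\varepsilon+(K+1/\mu)\eta_0$. Initially $|S|\le\eta_0$ and $|\zeta_2-\zeta_1|\le2\eta_0$. So all variables of Lemma 4.2 start at size $O(\varepsilon')$, and $W$ starts within $O(\varepsilon')$ of $[Dr_-,Dr_+]$.

Apply Lemmas 2.1 and 4.2 in the order of the table. The variables remain $O(\varepsilon')$ as long as the solution is in $\mathcal U$. Since $L^*\in[Dr_-,Dr_+]$, inequality (14) keeps $W$ within $O(\varepsilon')$ of that interval. Therefore $r=(W+P)/D$ stays within $O(\varepsilon')$ of $[r_-,r_+]$.

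Choose $\varepsilon$, and then $\eta_0$, so that these bounds keep the solution away from the boundary of $\mathcal U$. This proves existence for all time and the distance bound.

*Noise gain.* Fix $s\le t$ and let $\eta=\|\nu\|_{[s,t]}$. Apply the two lemmas in the same order, starting at time $s$. There is a constant $T_0$ such that, on $[s+T_0,t]$,

$$|S|\le\eta,\qquad|e_k|+|\Sigma_1|+|\Sigma_2|=O(\eta),\qquad|P|\le2K\eta+O(\eta).\tag{15}$$

If $t\ge s+T_0$, then (14) and (9) give

$$|W(t)-L^*|\le O(e^{-\mu\omega(t-s)/2})+2K\eta+O(\eta/\mu).$$

By (8),

$$E\le|r-d^*|+O(\eta)\le\frac{|W-L^*|+|P|}{D}+O(\eta).$$

Since $K=1/\kappa+O(1)$, this is (12). For $t<s+T_0$, inequality (12) follows from the boundedness of $E$, after enlarging $M$.

*Orbit rate.* Without noise, every variable in (15) vanishes for $t\ge T_0$. Then $\chi=\zeta_1$, $p_k=x+re^{i\chi}a_k$ and $W=Dr$. By (10), $\dot r=-\mu\dot\chi(r-d^*)$. Substituting $u_1=\dot x+(\dot r+ir\dot\chi)e^{i\chi}a_1$ into (6), and using $\operatorname{Re}[(1-i\mu)ia_1]=g_\mu$, gives

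$$\dot\chi=\omega_0+\kappa\operatorname{Re}[(1-i\mu)\dot xe^{-i\chi}]+\kappa g_\mu d^*\dot\chi+O(|r-d^*|).$$

Solving for $\dot\chi=\dot\theta_k$ yields (13). ∎

**Theorem 4.2 (Upper bound).** *Under Assumptions 2.1–2.3, $G^*(\Delta)$ is finite for every $\Delta>0$, and*

$$\limsup_{\Delta\to0}\Delta\,G^*(\Delta)\le4V/D.$$

*This is achieved with a bound on the agents' speeds that is independent of $\Delta$.*

*Proof.* Combine Lemma 4.3 with Theorem 4.1. On $[0,n\tau_0+T_0]$, both $E$ and $\dot\theta_k$ are uniformly bounded, so this interval can be absorbed into $b$. By (12) and (13), the protocol is $\Delta$-exact with gain $G$, where

$$\Delta=\frac{\kappa V\sqrt{1+\mu^2}}{1-\kappa g_\mu d^*},\qquad G=\frac4{\kappa D}+\frac M\mu.$$

For fixed $\mu$, every small $\Delta>0$ arises in this way, and $\Delta G\to4V\sqrt{1+\mu^2}/D$ as $\kappa\to0$. Now let $\mu\to0$. Finiteness for larger $\Delta$ follows because $G^*$ is nonincreasing. The constants $A$, $F$ and $\tau_0$ do not depend on $\kappa$ or $\mu$. ∎

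**Remark 4.1 (One radio link).** Suppose agent 1 transmits $w_1$ to agent 2. Set $\dot\zeta_1=\omega$ and $\mu=1$. Replace $\zeta_2$ by a state $q$ with

$$q(0)=0,\qquad\dot q=w_2-w_1-L^*\omega,\qquad s_3\in\operatorname{Sgn}q.$$

The proofs apply with $q$ in place of $K(\zeta_2-\zeta_1)$. Identity (11) becomes $q=P+\Sigma_1+LS$, so every term containing $K$ disappears. This team has a finite gain at $\Delta=0$.

## V. LOWER BOUNDS

We give each agent its own fictitious target, which it follows correctly in a noise-free run. We then combine the agents' histories from these different runs. Each history remains admissible by Assumption 2.3. The combination, if collision-free and started in $\mathcal K$, is therefore a run. Its noise is the difference between the recorded bearings and the true ones.

Fix a $\Delta$-exact protocol and a noise-free *base run* on $[0,\infty)$ with the target at rest at $0$. For a large time $t_0$, put $\vartheta=\theta_1(t_0)-\arg a_1$ and $\tau=t-t_0$. In this section, $o(1)$ denotes a term that tends to zero uniformly in $\tau$ as $t_0\to\infty$, with all other parameters fixed.

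**Lemma 5.1.** *Fix $k$, $T>0$ and $\lambda\ge0$. Let $y:[0,T]\to\mathbb C$ and $\rho:[0,T]\to\mathbb R$ vanish at $0$. Suppose that, for every $\Delta$-Lipschitz function $\alpha$ with $\alpha(0)=0$, the path*

$$X_k[\alpha](\tau)=e^{i\vartheta}\Big(y(\tau)+\big(\rho(\tau)+\lambda\alpha(\tau)\big)e^{i(\omega\tau+\alpha(\tau))}a_k\Big)$$

*is $V$-Lipschitz. Then there are such a function $\alpha_k$ and a noise-free continuation of the base run from $t_0$, called run $k$, in which the target follows $X_k[\alpha_k]$ and*

$$p_j=X_k[\alpha_k]+d^*e^{i(\vartheta+\omega\tau+\alpha_k)}a_j+o(1)\qquad\text{for all }j.\tag{16}$$

*Proof.* Put $h=\sqrt{b(t_0)}$ and $\phi(\tau)=\theta_1(t_0+\tau)-\theta_1(t_0)-\omega\tau$. We construct $\alpha_k$ and the run on successive intervals $[mh,(m+1)h]$.

At the start of each interval, $\phi(mh)$ is known. Let $\alpha_k$ move toward this value at speed $\Delta$, stopping on arrival. This determines the target on the interval, and well-posedness extends the run.

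Let $\epsilon_m=|\alpha_k(mh)-\phi(mh)|$. By (2),

$$\epsilon_{m+1}\le\max\{\epsilon_m-\Delta h,0\}+\Delta h+b(t_0)=\max\{\epsilon_m,\Delta h\}+h^2.$$

Hence $\epsilon_m\le\Delta h+mh^2\le(\Delta+T)h$. Between grid points the error grows by at most $2\Delta h+h^2$. Thus $\phi=\alpha_k+o(1)$. Together with $E\le b(t_0)$, this gives (16). ∎

By (16), agent $k$ in run $k$ sees the bearings of an exact pattern with orientation $\vartheta+\omega\tau+\alpha_k$, up to $o(1)$. Its own position is

$$p_k=e^{i\vartheta}y+(d^*+\rho+\lambda\alpha_k)\,e^{i(\vartheta+\omega\tau+\alpha_k)}a_k+o(1).\tag{17}$$

**Theorem 5.1 (The trade-off).** *Under Assumptions 2.1–2.3, for every $\Delta>0$,*

$$G^*(\Delta)\ge\frac{2V}{R\Delta}.$$

*Consequently (1) holds. If $D=2R$, then $G^*(\Delta)\sim2V/(R\Delta)$ as $\Delta\to0$.*

*Proof.* Take a $\Delta$-exact protocol with gain $G$, and start the base run in the interior of $\mathcal K$. Let $c_0$ be the center of the disc defining $R$. Fix $0<V'<V$ and a small $\eta>0$, and set

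$$T=2\eta/\Delta,\qquad\rho=V'\tau/R,\qquad y=-c_0\rho,\qquad\lambda=0.$$

Since $|a_k-c_0|\le R$, the speed of $X_k[\alpha]$ is at most $V'+O(\eta)$. For small $\eta$, Lemma 5.1 therefore provides runs $1,\dots,n$.

The range of $\alpha_k$ contains $0$ and has length at most $\Delta T=2\eta$. Let $-\gamma_k$ be its midpoint. Then

$$|\gamma_k|\le\eta,\qquad|\alpha_k+\gamma_k|\le\eta.$$

Rotate the whole of run $k$, including the private frames, about the origin by $\gamma_k$. This changes no history. Now combine agent $k$ from rotated run $k$, for every $k$, with a target that rests until $t_0$ and then follows $e^{i\vartheta}y$. This target is $V$-Lipschitz because $|c_0|\le R$. We bound the noise of the combination.

*On $[0,t_0]$.* The mutual distances in the base run are bounded above and away from zero on $[0,\infty)$, because it is collision-free and $E\to0$. For small $\eta$, the rotations therefore cause no collision and keep the initial configuration in $\mathcal K$. They change bearings by $O(\eta)$, uniformly in $t_0$.

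*On $[t_0,t_0+T]$.* Put $\Theta_k=\vartheta+\omega\tau+\alpha_k+\gamma_k$. Since $y$ and $\gamma_k$ are both $O(\eta)$, equation (17) gives

$$p_k-x=(d^*+\rho)e^{i\Theta_k}a_k+O(\eta^2)+o(1).\tag{18}$$

In particular there is no collision. Agent $k$ has recorded the bearings of a pattern with orientation $\Theta_k$. Its target bearing is thus correct up to $O(\eta^2)+o(1)$. By Lemma 2.2 with equal radii, its bearing to agent $j$ is wrong by

$$\tfrac12|\Theta_j-\Theta_k|+O(\eta^2)+o(1)\le\eta+O(\eta^2)+o(1).$$

*On $[t_0/2,t_0]$.* Here the base run is within $o(1)$ of an exact pattern. The same computation bounds the noise by $\frac12\max_{j,k}|\gamma_j-\gamma_k|+o(1)\le\eta+o(1)$.

For small $\eta$ and large $t_0$, the combination is therefore a run with noise bounded by $\eta_0$. By (18), its final error is at least $\rho(T)-O(\eta^2)-o(1)$. Applying (3) on $[t_0/2,t_0+T]$ and letting $t_0\to\infty$ gives

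$$\frac{2V'\eta}{R\Delta}-O(\eta^2)\le G\big(\eta+O(\eta^2)\big).$$

Divide by $\eta$, let $\eta\to0$, and then let $V'\to V$. The remaining claims follow from Theorem 4.2. ∎

For the regular pattern, call a protocol *symmetric* if two conditions hold. All agents use the same law, with teammates numbered relative to the observer. Also, some noise-free run with the target at rest at $0$ satisfies $p_{k+1}=e^{2\pi i/n}p_k$ for all time. The second condition follows from the first if runs are unique and $\mathcal K$ contains a scaled copy of the pattern.

**Theorem 5.2 (Three obstructions).** *Consider a $\Delta$-exact protocol in one of the following cases.*

- *(a) $\Delta=0$.*
- *(b) The pattern is regular and the protocol is symmetric.*
- *(c) The pattern is regular, $n\ge3$, the sensing graph is the directed ring, and $2d^*\Delta\tan(\pi/n)<V$.*

*For every sufficiently small $\eta>0$ and arbitrarily large $t$, there is a run on $[0,t]$ with a stationary target and noise at most $\eta$ such that*

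$$E(t)\ge\frac{V}{\omega+\Delta}-\eta\quad\text{in cases (a) and (b)},\qquad E(t)\ge c\sqrt\eta\quad\text{in case (c)}.$$

*Here $c>0$ is independent of $\eta$ and $t$. In each case the protocol has no finite gain.*

*Proof.* For (a) and (b), put $\Omega=\omega+\Delta$ and take

$$y=0,\qquad\lambda=0,\qquad\rho=\frac V\Omega\sin\Omega\tau,\qquad T=\frac{\pi}{2\Omega}.$$

The squared speed of $X_k[\alpha]$ is at most $\dot\rho^2+\Omega^2\rho^2=V^2$, so Lemma 5.1 applies.

(a) Every $\alpha_k$ vanishes. Combine agent $k$ from run $k$, for every $k$, with a target at rest. The noise is zero until $t_0$. Afterward, by (17), the agents are within $o(1)$ of a copy of the pattern with radius $d^*+\rho$. Its orientation is the one that they have all recorded. The noise is thus $o(1)$, while $E(t_0+T)\ge V/\Omega-o(1)$.

(b) Use a symmetric base run. Give agent $k$ the path and frame of agent 1 in run 1, rotated by $2\pi(k-1)/n$, and keep the target at rest. All histories are admissible because the agents use the same law. The noise is zero until $t_0$. Afterward, by (17), the agents form a regular polygon of radius $d^*+\rho+o(1)$, with the orientation recorded by agent 1 up to $o(1)$. The conclusion follows as in (a).

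(c) Take $y=0$, $\rho=V\tau/2$ and $\lambda=d^*\tan(\pi/n)$. The speed of $X_k[\alpha]$ is at most $V/2+\lambda\Delta+O(T)$, which is less than $V$ for small $T$. Combine the runs as in (a).

By (17), the target bearings are correct up to $o(1)$. By Lemma 2.2, the true bearing from agent $k$ to agent $k+1$ differs from the recorded one by

$$\frac{\alpha_{k+1}-\alpha_k}{2}-\frac{\lambda(\alpha_{k+1}-\alpha_k)}{2d^*}\cot\frac\pi n+O(T^2)+o(1).$$

The first two terms cancel, and the ring measures no other bearing. For large $t_0$, the noise is thus at most $C T^2$, with $C>0$ independent of $T$. Meanwhile

$$E(t_0+T)\ge(V/2-\lambda\Delta)T-o(1).$$

Take $T=\sqrt{\eta/C}$.

In all three cases, (3) with $s=0$ fails for any fixed $G$ once $\eta$ is small and $t$ is large. ∎

## VI. EXAMPLES

The table evaluates the bounds (1) on $\Delta G^*(\Delta)/V$ as $\Delta\to0$. The values are analytical.

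| Pattern | Lower bound | Upper bound |
|---|---|---|
| $n\ge3$ with an antipodal pair, such as an even regular polygon | $2$ | $2$ |
| Spanning an arc of angle $\beta\in[\pi/2,\pi)$ | $2/\sin(\beta/2)$ | $2/\sin(\beta/2)$ |
| Odd regular polygon | $2$ | $2/\cos(\pi/(2n))$ |
| Target in the convex hull of the agents | $2$ | $4/\sqrt3$ |

In the second row, the disc whose diameter joins the two extreme agents contains both the arc and the target. In the last row, $R=1$. Jung's theorem, which states that a planar set of diameter $D$ lies in a disc of radius $D/\sqrt3$, then gives $D\ge\sqrt3$.

The five agents simulated in [1] span an arc of $170^\circ$. For that formation,

$$G^*(\Delta)\sim\frac{2V}{\Delta\sin85^\circ}\approx\frac{2.008\,V}{\Delta}.$$

## VII. CONCLUDING REMARKS AND FUTURE WORK

A sufficiently fast silent team can circumnavigate any speed-bounded target exactly and robustly, provided its orbit rate is allowed to fluctuate. In (13), the fluctuation reflects one component of the target's velocity, which lets the agents distinguish translation from expansion. The best noise gain is of order $V/\Delta$ for small allowed fluctuation $\Delta$. By Remark 4.1, this cost is due to the absence of communication.

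Three questions remain open. The leading constant is not determined when $D<2R$. The speeds in (7) are not optimized, and the least speed advantage permitting a finite gain is unknown. Finally, the lower bounds concern protocols that are exact without noise. They do not cover a protocol that accepts a permanent error chosen for a known noise level.
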